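# On Saturation in Multi-Stage Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early stopped gradient descent profits from every degree of regularity $r$ of the regression function, whereas Tikhonov regularization saturates. We determine how much regularity can be exploited by solving a fixed number $k$ of convex programs. The convex losses, penalties and constraints are arbitrary, and may depend on the labels, the earlier solutions and their fitted values. The inputs are accessed only through the programs. For linear regression with $m$ bounded examples in dimension at least $m^{1/3}$, under a source condition of order $r\ge1$ and a capacity condition, we find the minimax rates of such procedures. They saturate exactly at $r=k+1/2$ in the Hilbert space norm. If the prediction is a pointwise function of the $k$ solutions, they saturate exactly at $r=k$ in the $L^2$ norm. In both cases $k$ steps of iterated Tikhonov regularization are optimal. The main tool is a description of what an arbitrary convex program can reveal about a Gaussian matrix.

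## 1. Introduction

A learning algorithm can be regularized by changing the problem that it solves, or by stopping it before it converges. In a reproducing kernel Hilbert space (RKHS), the first choice leads to Tikhonov regularization and the second to early stopped gradient descent, a form of $L_2$ boosting [Bühlmann and Yu 2003]. A central observation of [Yao, Rosasco, and Caponnetto 2007] is that the rate of gradient descent improves without end as the regularity $r$ of the regression function grows. The Tikhonov rate stops improving at $r=1$ in the $L^2$ norm and at $r=3/2$ in the RKHS norm. This is called *saturation*.

One may suspect that saturation only reflects a poor choice of objective. There are many other convex losses and penalties, and many ways to repair a first fit by reweighting, refitting, distilling or stacking. Could a few well designed convex programs achieve what early stopping achieves? In the language of boosting, can a sufficiently strong convex base learner replace a growing number of rounds?

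We show that the answer is no for linear regression in dimension at least $m^{1/3}$, when the inputs are accessed only through the programs. Each program buys exactly one order of regularity. The best procedure with $k$ programs saturates at $r=k+1/2$ in the RKHS norm. Among procedures that combine their solutions pointwise, the best saturates at $r=k$ in $L^2$. No computational limit is placed on solving the programs, on choosing them, or on processing their solutions.

Earlier saturation lower bounds concern spectral filters. They were developed for inverse problems [Neubauer 1997; Mathé 2004], and proved in learning for Tikhonov regularization [Li, Zhang, and Lin 2023] and for analytic filters [Li, Gan, Shi, and Lin 2024]. Recent work compares filters on individual problems [Wu et al. 2025; Kim et al. 2026]. Iteration is also known to improve the rates of some non-quadratic objectives [Sprung and Hohage 2019; Beugnot, Mairal, and Rudi 2021]. These are upper bounds for particular schemes.

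The closest lower bounds that range over all objectives concern a single fit. [Celentano and Montanari 2022; Tan, Yang, and Rush 2026] treat least squares with convex penalties in proportional asymptotics. [Kale, Sekhari, and Sridharan 2021] defeat every regularizer in a stochastic optimization problem with non-convex individual losses. Adaptive lower bounds are classical when each step is a matrix–vector product [Nemirovsky 1992]. We know of no earlier saturation bound in which each step is an arbitrary convex program.

The difficulty is that the point at which a program examines the data is its own solution, which depends on all the data. We show that for a Gaussian matrix this selection only multiplies the usual conditional law by a polynomial, whose degree is controlled by the shorter side of the matrix. The argument combines Gaussian conditioning, as in [Bolthausen 2014], with the density formula for a randomly tilted minimizer used by [Chaudhuri, Monteleoni, and Sarwate 2011]. We then construct very regular targets that cannot be recovered accurately without $k+1$ linear combinations of the columns of a hidden matrix.

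Section 2 states the results, and Section 3 relates them to inverse problems. Section 4 describes the conditional law after a convex program. Section 5 proves the lower bounds. Appendix A contains auxiliary lemmas, and Appendix B proves the classical rates that we use.

## 2. Main Results

### 2.1. Problem Formulation and Notation

Let $X\subseteq\mathbb R^D$ be closed, and let $K$ be a Mercer kernel on $X$ with $K(x,x)\le1$ and RKHS $\mathcal H_K$. The sample $(x_i,y_i)_{i\le m}$ is drawn independently from a measure $\rho$ on $X\times[-1,1]$ with regression function $f_\rho$. We write $\|\cdot\|_K$ and $\|\cdot\|_\rho$ for the norms of $\mathcal H_K$ and $L^2_{\rho_X}$. Let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$, let $T$ be its restriction to $\mathcal H_K$, and let $S_{\mathbf x}f=(f(x_i))_{i\le m}$.

Fix $R>0$ and $\alpha\in(0,1]$. For $r\ge1$, let $\mathcal P(r)$ be the set of all $\rho$ such that
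$$
f_\rho=L_K^rg\ \text{ with }\|g\|_\rho\le R,\qquad \operatorname{tr}\big(T(T+\tau)^{-1}\big)\le\tau^{-\alpha}\ \text{ for all }\tau>0. \tag{1}
$$
The first condition says that $f_\rho=T^{r-1/2}v$ with $\|v\|_K\le R$, which also fixes $f_\rho$ as an element of $\mathcal H_K$. The second follows from $\operatorname{tr}T^\alpha\le1$, so it is automatic for $\alpha=1$. The classes decrease as $r$ grows. The classical rates are
$$
\varepsilon_K(r)=m^{-\frac{r-1/2}{2r+\alpha}},\qquad \varepsilon_\rho(r)=m^{-\frac r{2r+\alpha}}.
$$

Upper bounds below hold for every kernel. Lower bounds use the following setting.

**Dimension Assumption.** $X$ is the unit ball of $\mathbb R^D$ with $D\ge m^{1/3}$, and $K(x,x')=\langle x,x'\rangle$.

Then $\mathcal H_K=\mathbb R^D$ and $S_{\mathbf x}$ is the design matrix. Constants $c,C,m_0$, and those implicit in $\asymp$, depend only on $r,R,\alpha,k$.

### 2.2. Convex Procedures

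**Definition 2.1.** A *program of width $q$* is a proper lower semicontinuous convex function $\Psi:\mathcal H_K^q\times\mathbb R^{m\times q}\to\mathbb R\cup\{\infty\}$. Its *answer* is $(f,S_{\mathbf x}f)$, where $f\in\mathcal H_K^q$ is the minimizer of least norm of $\Psi(f,S_{\mathbf x}f)$.

A *procedure of size $k$* is given the labels and an independent random seed. It submits programs one after another, with total width at most $k$. Each program is an arbitrary function of the labels, the seed and the earlier answers. From the same information it finally produces a function $\hat f:X\to\mathbb R$.

The procedure is *pointwise* if $\hat f(x)=h(f_1(x),\dots,f_k(x))$. Here the $f_j$ are the functions returned by the programs, and $h$ may depend on all the information above.

A procedure may know $m,K,r,R,\alpha$. We assume that the programs met on actual samples have minimizers, and that all maps involved are jointly Borel measurable.

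Ridge regression, the Lasso, support vector machines and penalized logistic regression have size one. The adaptive and relaxed Lasso have size two. Size $k$ includes $k$ rounds of boosting with a convex base learner, $k$ fits in repeated self-distillation, and stacking of $k$ convex fits. All of these are pointwise. So is iterated Tikhonov regularization,
$$
f_j=\arg\min_f\ \frac1m\sum_i(f(x_i)-y_i)^2+\lambda\|f-f_{j-1}\|_K^2,\qquad f_0=0,\quad \hat f=f_k. \tag{2}
$$
A step of gradient descent,
$$
f_{t+1}=f_t-\frac{\gamma_t}m\sum_i(f_t(x_i)-y_i)K_{x_i},\qquad f_0=0, \tag{3}
$$
is also a program of width one, but the number of steps grows with $m$. The definition does not cover non-convex programs, or direct use of the Gram matrix as in spectral cut-off.

### 2.3. Saturation and Probabilistic Lower Bounds

**Main Theorem.** *Let $r\ge1$ and $k\ge1$, and suppose that the Dimension Assumption holds.*

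1) *Over all procedures of size $k$ with output in $\mathcal H_K$,*
$$
\inf_{\hat f}\sup_{\rho\in\mathcal P(r)}\mathbb E\|\hat f-f_\rho\|_K\asymp\varepsilon_K\big(\min\{r,k+\tfrac12\}\big).
$$

2) *Over all pointwise procedures of size $k$,*
$$
\inf_{\hat f}\sup_{\rho\in\mathcal P(r)}\mathbb E\|\hat f-f_\rho\|_\rho\asymp\varepsilon_\rho\big(\min\{r,k\}\big).
$$

3) *Every procedure of size $k$ satisfies*
$$
\sup_{\rho\in\mathcal P(r)}\mathbb E\|\hat f-f_\rho\|_\rho\ge c\,\varepsilon_\rho\big(\min\{r,k+\tfrac12\}\big).
$$

*The rates in 1) and 2) are attained by (2) with a suitable $\lambda$.*

**Remark 2.2.** The least size that attains the minimax rate is therefore $\lceil r-1/2\rceil$ in $\mathcal H_K$. For pointwise procedures in $L^2$ it is $\lceil r\rceil$. For integer $r$ it is exactly $r$ in both norms, pointwise or not. Early stopping attains the minimax rate for every $r$, so no procedure of bounded size can replace it.

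**Remark 2.3.** Take $\alpha=1$. Pointwise procedures cannot pass the $L^2$ rate $m^{-k/(2k+1)}$. Even the original bound $m^{-r/(2r+2)}$ of [Yao, Rosasco, and Caponnetto 2007] is faster than this once $r>2k$.

**Remark 2.4.** For unrestricted outputs, the theorem places the $L^2$ saturation level in $[k,k+1/2]$. We do not determine it further.

Some restriction on the kernel is necessary. For a strictly positive definite kernel, one program returns $\sum_i2^{-i}K_{x_i}$, which determines all the inputs. Our lower bounds thus limit guarantees that are uniform over kernels or dimensions, as those for early stopping are.

The Main Theorem rests on two results. The first is new.

**Theorem 2.5 (Saturation).** *Suppose that the Dimension Assumption holds, $r\ge1$ and $m\ge m_0$. With $\lambda$ as specified below, put $n=\lfloor\lambda^{-\alpha}/(2(k+1)^2)\rfloor$. Let any list of at most $e^n$ procedures of size $k$ be given.*

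1) *Let $\lambda=m^{-1/(2k+1+\alpha)}$. There is $\rho\in\mathcal P(r)$ such that, with probability at least $1-e^{-n}$, every output satisfies $\|\hat f-f_\rho\|_\rho\ge c\lambda^{k+1/2}$, and every output in $\mathcal H_K$ satisfies $\|\hat f-f_\rho\|_K\ge c\lambda^k$.*

2) *Let $\lambda=m^{-1/(2k+\alpha)}$, and let the procedures be pointwise. There is $\rho\in\mathcal P(r)$ such that, with probability at least $1-e^{-n}$, every output satisfies $\|\hat f-f_\rho\|_\rho\ge c\lambda^k$.*

*In both cases the labels are $\pm1$, and $f_\rho$ is a combination of $k+1$ eigenfunctions of $L_K$ with eigenvalues at least $c$.*

Since $n$ grows like a power of $m$, the theorem covers any choice of tuning parameters from a grid of size $e^n$. The choice may be made by cross-validation, or by an oracle that knows $\rho$.

The second result is known in closely related forms [Bauer, Pereverzev, and Rosasco 2007; Caponnetto and De Vito 2007; Blanchard and Mücke 2018]. Appendix B proves the version stated here.

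**Theorem 2.6 (Classical Rates).** *Let $r\ge1$ and $\lambda=m^{-1/(2r+\alpha)}$.*

1) *For every kernel and $\rho\in\mathcal P(r)$, algorithm (2) has expected error at most $C\varepsilon_K(r)$ in $\mathcal H_K$ if $r\le k+1/2$, and at most $C\varepsilon_\rho(r)$ in $L^2$ if $r\le k$. Algorithm (3), with $\gamma_t\in(0,1]$ and $\sum_t\gamma_t=\infty$, satisfies both bounds for every $r$ when stopped at the first $t$ with $\sum_{i<t}\gamma_i\ge1/\lambda$.*

2) *Under the Dimension Assumption, every estimator has worst-case expected errors over $\mathcal P(r)$ at least $c\varepsilon_K(r)$ and $c\varepsilon_\rho(r)$ in the respective norms.*

*Proof of the Main Theorem.* For the upper bounds, apply Theorem 2.6-1 to the larger classes $\mathcal P(\min\{r,k+1/2\})$ and $\mathcal P(\min\{r,k\})$. If $r$ is at most the stated threshold, or if $m<m_0$, the lower bounds follow from Theorem 2.6-2. Otherwise apply Theorem 2.5 to a list of one procedure. In its first part $\lambda^k=\varepsilon_K(k+1/2)$ and $\lambda^{k+1/2}=\varepsilon_\rho(k+1/2)$. In its second part $\lambda^k=\varepsilon_\rho(k)$. ∎

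## 3. Connection to Qualification in Inverse Problems

Let $T_{\mathbf x}=S_{\mathbf x}^*S_{\mathbf x}$, where $S_{\mathbf x}^*\mathbf y=\frac1m\sum_iy_iK_{x_i}$. A spectral method has the form $g(T_{\mathbf x})S_{\mathbf x}^*\mathbf y$. Its *qualification* measures the decay of the residual $1-sg(s)$ [Engl, Hanke, and Neubauer 1996]. For (2) the residual is $(\lambda/(s+\lambda))^k$, and the qualification is $k$. For the Landweber iteration (3) the residual decays exponentially.

A general convex procedure has no filter. It need not be linear in the labels or respect the eigenspaces of $T_{\mathbf x}$. The Main Theorem says that it nevertheless obeys the limits of qualification $k$.

The exponent has the following origin. Take an operator that is the sum of a hidden part of rank $k+1$ and a diagonal part with entries of order $\lambda$. The coordinates of its leading eigenvectors are rational functions of the diagonal entries. After $k$ programs one direction of the hidden part is still unseen, and its contribution has a numerator of degree at most $k$. A polynomial of degree $k$ and size one cannot be much smaller than $\lambda^k$ at $k+1$ points spaced $\lambda$ apart. The next two sections turn this into a proof.

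## 4. A Decomposition of the Conditional Law

In this section the labels and the seed are fixed, $\mathcal H_K=\mathbb R^D$, and the design matrix is
$$
S=S_0+EN\Pi. \tag{4}
$$
The matrices $S_0,E,\Pi$ are fixed. The matrix $N$ is unknown, and its shorter side has length $J\ge k$. Let $\Gamma$ be a nondegenerate Gaussian measure on the space of such matrices, with any mean and covariance.

A *$j$-slice* is an affine space
$$
A=N_0+\{N:\ Nu=0\text{ for }u\in U,\quad N^\top v=0\text{ for }v\in V\},
$$
where $U$ and $V$ are subspaces of dimension $j$. Let $\Gamma_A$ be the Gaussian probability measure on $A$ whose density is proportional to that of $\Gamma$.

Let $\mathcal C_j$ be the set of probability measures $P\,\Gamma_A$, where $A$ is a $j$-slice and $P$ is a polynomial of degree at most $4Jj$ that is nonnegative on $A$. Thus $\mathcal C_0=\{\Gamma\}$. Each $\mathcal C_j$ is weakly closed by Lemma A.1.

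Write $a(N)$ for the answer to a given program. If there is no minimizer, put $a(N)=\infty$, the extra point in the one-point compactification of the space of answers.

**Lemma 4.1.** *Let $\pi\in\mathcal C_j$, and fix a program of width $q\le J-j$. On some probability space there are $N\sim\pi$, a random answer $\tilde a$ and a random measure $\pi'\in\mathcal C_{j+q}$ such that*

1) *$\tilde a=a(N)$ almost surely on $\{a(N)\ne\infty\}$;*

2) *$\pi'$ is the conditional law of $N$ given $(\tilde a,\pi')$.*

*Proof.* Write $\pi=P\,\Gamma_A$, with subspaces $U,V$.

*Step 1: a smooth program.* Let $\tilde\Psi$ be smooth, with $\tilde\Psi(f,s)-\eta\|f\|^2$ convex for some $\eta>0$. Let $\zeta\in\mathbb R^{D\times q}$ be independent of $N$, with a Gaussian density $\chi$. Let $\tilde f$ minimize $\tilde\Psi(f,Sf)-\langle\zeta,f\rangle$. By strong convexity,
$$
\Phi_N(f)=\partial_1\tilde\Psi(f,Sf)+S^\top\partial_2\tilde\Psi(f,Sf)
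$$
is a diffeomorphism of $\mathbb R^{D\times q}$, and $\tilde f=\Phi_N^{-1}(\zeta)$. Given $\tilde f=f$, the law of $N$ is therefore proportional to
$$
\chi(\Phi_N(f))\,\det\nabla\Phi_N(f)\,P(N)\,\Gamma_A(dN). \tag{5}
$$

We condition twice more. Choose a subspace $U'$ of dimension $j+q$ containing $U$ and the columns of $\Pi f$, and condition on the restriction of $N$ to $U'$. This fixes $Sf$, hence all derivatives of $\tilde\Psi$ at $(f,Sf)$. Next choose $V'$ of dimension $j+q$ containing $V$ and the columns of $E^\top\partial_2\tilde\Psi(f,Sf)$, and condition on the restriction of $N^\top$ to $V'$. This fixes $\Phi_N(f)$. Both choices can be made measurably by adding standard basis vectors in order.

Now $N$ ranges over a $(j+q)$-slice $A'$, on which the first factor of (5) is constant. The Hessian $H$ of $\tilde\Psi$ at $(f,Sf)$ is also constant there, and
$$
\nabla\Phi_N(f)=(Q_0+Q_N)^\top H(Q_0+Q_N),\qquad Q_0u=(u,S_0u),\quad Q_Nu=(0,EN\Pi u).
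$$
The map $Q_N$ is linear in $N$ and has rank at most $Jq$. Thus $\nabla\Phi_N(f)$ is a constant matrix plus
$$
Q_N^\top H(Q_0+Q_N)+Q_0^\top HQ_N,
$$
which has rank at most $2Jq$ and entries of degree at most two in $N$. Expand the determinant in the minors of this second matrix. Minors of order above $2Jq$ vanish, so the determinant is a polynomial of degree at most $4Jq$. It is positive on $A'$.

Consequently the conditional law of $N$ belongs to $\mathcal C_{j+q}$. The conditioning variables determine $(\tilde f,S\tilde f)$.

*Step 2: passage to the limit.* Apply Step 1 to the smooth programs of Lemma A.2. We obtain answers $\tilde a_i$ and conditional laws $\pi_i\in\mathcal C_{j+q}$, with $\tilde a_i\to a(N)$ in probability on $\{a(N)\neq\infty\}$.

Since $\mathbb E\pi_i=\pi$, the random measures $\pi_i$ are tight. Along a subsequence, $(N,a(N),\tilde a_i,\pi_i)$ converges in law to some $(N,a,\tilde a,\pi')$. The law of the first two coordinates does not depend on $i$, so $a=a(N)$ almost surely.

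For $t>0$ the set $\{a\ne\infty,\ \operatorname{dist}(\tilde a,a)>t\}$ is open and its probabilities tend to zero. It is therefore null in the limit, which gives 1). Closedness gives $\pi'\in\mathcal C_{j+q}$. Finally, for bounded continuous $F$ and $u$,
$$
\mathbb E[F(\tilde a_i,\pi_i)u(N)]=\mathbb E\Big[F(\tilde a_i,\pi_i)\int u\,d\pi_i\Big].
$$
This identity passes to the limit and gives 2). ∎

**Proposition 4.2.** *Let $(\mathcal T_v)_{v\in\mathbb R^d}$ be a Borel family of sets of matrices, with $\Gamma_A(\mathcal T_v)\le\delta$ for every $v$ and every $k$-slice $A$. Let $N\sim\Gamma$, and let $\hat v$ be any function of the answers received by a procedure of size $k$. Then*
$$
\operatorname{Prob}\{\text{all the programs have minimizers and }N\in\mathcal T_{\hat v}\}\le3^{4Jk}\sqrt\delta.
$$

*Proof.* We show, by downward induction on $j\le k$, that the bound holds whenever $N\sim\pi\in\mathcal C_j$ and the procedure has size at most $k-j$.

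Suppose that no program is submitted, as must happen when $j=k$. Then $\hat v$ is a constant $v$. Write $\pi=P\,\Gamma_A$. The measure $\Gamma_A$ is a mixture of the measures of $k$-slices, so $\Gamma_A(\mathcal T_v)\le\delta$. The Cauchy–Schwarz inequality and Lemma A.3 give
$$
\pi(\mathcal T_v)\le\|P\|_{L^2(\Gamma_A)}\sqrt\delta\le3^{4Jk}\sqrt\delta.
$$

Otherwise apply Lemma 4.1 to the first program, of width $q$. On the event in question its answer is $\tilde a$. Given $(\tilde a,\pi')$, the continuation from $\tilde a$ is a fixed procedure of size at most $k-j-q$, and $N\sim\pi'\in\mathcal C_{j+q}$. Apply the induction hypothesis and integrate. ∎

## 5. Lower Bounds for Convex Procedures

We now prove Theorem 2.5. Its two parts use the same matrix, with their respective values of $\lambda$ and $n$. Throughout, $m$ is sufficiently large, and $|\cdot|$ is the Euclidean norm.

### 5.1. A Matrix and a Regular Vector

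Put $J=k+1$ and $d=Jn$. Divide $\{1,\dots,d\}$ into blocks $I_1,\dots,I_J$ of size $n$. Let $B=\operatorname{diag}(\beta_i)$, where $\beta_i=b\lambda$ for $i\in I_b$. The choice of $n$ gives $d\beta_i\le1/2$. Let $W=\operatorname{diag}(p_1,\dots,p_J)$ with $p_l=l/(J(J+1))$, so that $\sum_lp_l=1/2$.

Fix a constant $\sigma>0$ with $J\sigma^{2\alpha}\le1/2$ and $(J+2)\sigma^2\le1/4$, and put $\omega=\sigma^2/(J(J+1))$. Draw the rows $M_i$ of a $d\times J$ matrix $M$ independently and uniformly from the ball of radius $\sigma\sqrt{(J+2)/d}$. Then $|M_i|\le1/(2\sqrt d)$. By the law of large numbers, the event
$$
\|M^\top M-\sigma^2I\|\le\omega/10
$$
has probability at least $1/2$. Let $\mathsf Q$ be the law of $M$ conditioned on this event. If $\Gamma_0$ is the law of a matrix with independent $\mathcal N(0,1/d)$ entries, comparison of densities row by row gives
$$
\mathsf Q\le e^{Cn}\,\Gamma_0. \tag{6}
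$$

For $M$ in the support of $\mathsf Q$, define
$$
G=MWM^\top+B.
$$
We have $\|B\|=J\lambda\le\omega/10$. By Weyl's inequalities, the $J$ largest eigenvalues of $G$, in increasing order, satisfy $|\mu_l-l\omega|\le\omega/5$. All other eigenvalues are at most $J\lambda$. Hence
$$
\operatorname{tr}G^\alpha\le J\sigma^{2\alpha}+d(J\lambda)^\alpha\le1. \tag{7}
$$
Choose corresponding unit eigenvectors $u_1,\dots,u_J$ measurably, and set
$$
w=c_0\sum_lu_l,\qquad c_0=\min\{R,1\}(\omega/2)^r/J.
$$
Then
$$
|G^{-(r-1/2)}w|\le|G^{-r}w|\le R. \tag{8}
$$

**Lemma 5.1.** *There are vectors $\varphi_1,\dots,\varphi_J$ in the unit ball of $\mathbb R^J$, depending on $M$, such that $w_i=\langle M_i,\varphi_b\rangle$ for $i\in I_b$. Moreover, for a constant $c_1>0$,*
$$
\max_b|\langle\nu,\varphi_b\rangle|\ge2c_1\lambda^k\quad\text{for every unit vector }\nu\in\mathbb R^J. \tag{9}
$$

*Proof.* Put $s_l=WM^\top u_l$. The eigenvalue equation reads $(\mu_l-B)u_l=Ms_l$. So the representation holds with $\varphi_b=\varphi(b\lambda)$, where
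$$
\varphi(\beta)=c_0\sum_l\frac{s_l}{\mu_l-\beta}.
$$
Since $|s_l|\le1$ and $\mu_l-b\lambda\ge\omega/2$, we have $|\varphi_b|\le1$.

For $t\in\mathbb R^J$ and $u=\sum_lt_lu_l$,
$$
\Big|\sum_lt_ls_l\Big|^2\ge p_1\langle(G-B)u,u\rangle\ge\frac{p_1\omega}2|t|^2.
$$
Thus the square matrix with columns $s_l$ has least singular value at least $c$. In particular $\max_l|\langle\nu,s_l\rangle|\ge c$ for every unit vector $\nu$.

The function $P(\beta)=\langle\nu,\varphi(\beta)\rangle\prod_l(\mu_l-\beta)$ is a polynomial of degree at most $k$, and
$$
P(\mu_l)=c_0\langle\nu,s_l\rangle\prod_{l'\ne l}(\mu_{l'}-\mu_l).
$$
The $\mu_l$ are separated by at least $3\omega/5$, so $\max_l|P(\mu_l)|\ge c$. On the other hand, Lagrange interpolation at $\lambda,2\lambda,\dots,J\lambda$ gives
$$
|P(\mu_l)|\le J\lambda^{-k}\max_b|P(b\lambda)|\le J\lambda^{-k}\max_b|\langle\nu,\varphi_b\rangle|.
$$
This proves (9). ∎

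### 5.2. Two Families of Distributions

In both families the inputs take finitely many values, which we call *types*. The probabilities of the types do not depend on $M$. The labels are $\pm1$ with mean $f_\rho(x)$. Unused coordinates of $\mathbb R^D$ are zero; there is enough room because $d+J\le m^{1/3}$.

**Family I**, for part 1). With probability $p_l$ the input is the $l$-th column of $M$. With probability $1/(2d)$ it is $\xi_i=a_ie_i$, where $a_i=\sqrt{2d\beta_i}$ and $e_i$ is a standard basis vector. All inputs lie in the unit ball, and $T=G$.

Put $f_\rho(x)=\langle w,x\rangle$. Lemma 5.1 gives $|w|\le1/2$. By (7) and (8), $\rho\in\mathcal P(r)$. Given an output $\hat f$, define $\hat w_i=\hat f(\xi_i)/a_i$. Then
$$
\|\hat f-f_\rho\|_\rho\ge\sqrt\lambda\,|\hat w-w|,\qquad \|\hat f-f_\rho\|_K\ge|\hat w-w|\ \text{ if }\hat f\in\mathcal H_K. \tag{10}
$$

**Family II**, for part 2). With probability $1/d$ the input is
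$$
\xi_i=\sqrt d\,\big(W^{1/2}M_i,\ \sqrt{\beta_i}\,e_i\big)\in\mathbb R^{J+d}.
$$
Here $|\xi_i|^2\le3/4$ and $K(\xi_i,\xi_{i'})/d=G_{ii'}$. Under the isometry $f\mapsto(f(\xi_i)/\sqrt d)_i$ from $L^2_{\rho_X}$ to $\mathbb R^d$, the operator $L_K$ becomes $G$.

Put $a_i=\sqrt d$ and $f_\rho(\xi_i)=a_iw_i$. Lemma 5.1 gives $|f_\rho(\xi_i)|\le1/2$. Again $\rho\in\mathcal P(r)$ by (7) and (8). Given a pointwise output, define $\hat w_i=\hat f(\xi_i)/a_i$ if type $i$ occurs in the sample, and $\hat w_i=0$ otherwise. If all types occur, then
$$
\|\hat f-f_\rho\|_\rho=|\hat w-w|. \tag{11}
$$
The probability that some type is missing is at most $de^{-m/d}\le e^{-2n}$.

From now on we condition on the sequence of types and on the seed. The design matrix then has the form (4), with $N=M^\top$ in Family I and $N=M$ in Family II. The notion of a slice is unchanged by transposition.

In both families, $\hat w$ is a function of the labels and the answers alone. In Family I this is because the points $\xi_i$ do not depend on $M$. In Family II it is because the answers contain the fitted values and the procedure is pointwise.

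### 5.3. A Probabilistic Lower Bound

**Proposition 5.2.** *There is a constant $\epsilon>0$ such that, for $M\sim\mathsf Q$, every sequence of types and every procedure as above,*
$$
\operatorname{Prob}\{|\hat w-w|\le\epsilon\lambda^k\}\le e^{-3n}.
$$

*Proof. Step 1: making the target linear in $M$.* Round each coordinate of $\varphi_1,\dots,\varphi_J$ to a multiple of $1/m$. In Family I, round also the $J$ label means at the columns of $M$. Let $\eta$ be the resulting list, with rounded vectors $\varphi_b^\eta$. As $M$ varies over the support of $\mathsf Q$, the list takes at most $m^C$ values. Each of them satisfies (9) with $c_1$ in place of $2c_1$.

For each such $\eta$, define on all $d\times J$ matrices the linear map
$$
w^\eta(M)_i=\langle M_i,\varphi_b^\eta\rangle,\qquad i\in I_b.
$$
Let $\theta_\tau$ be the true label mean of type $\tau$. Let $\theta^\eta_\tau(M)$ equal $a_iw^\eta(M)_i$ for the type $\xi_i$, and the rounded mean for a column type. If $\eta$ is the list belonging to $M$, then
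$$
|w-w^\eta(M)|\le\sqrt J/m,\qquad|\theta_\tau-\theta_\tau^\eta(M)|\le\sqrt J/m.
$$
Since $\lambda^k\ge m^{-1/2}$, the event in the proposition implies $|\hat w-w^\eta(M)|\le2\epsilon\lambda^k$ for large $m$.

*Step 2: making the law of $M$ Gaussian.* Suppose that type $\tau$ occurs $m_\tau\ge1$ times, with $h_\tau$ positive labels and average label $\bar y_\tau$. We have
$$
(\bar y_\tau-\theta_\tau)^2\ge\tfrac12(\bar y_\tau-\theta^\eta_\tau(M))^2-J/m^2.
$$
By Lemma A.4, the probability of the label vector $\mathbf y$ given $M$ is therefore at most
$$
\ell_\eta(\mathbf y,M)=\prod_{\tau:\,m_\tau\ge1}\binom{m_\tau}{h_\tau}^{-1}\frac C{\sqrt{m_\tau}}\exp\Big(-\frac{m_\tau}8\big(\bar y_\tau-\theta_\tau^\eta(M)\big)^2\Big).
$$
The possible values of $\bar y_\tau$ are spaced $2/m_\tau$ apart, and there are at most $d+J$ types. Summing type by type gives
$$
\sum_{\mathbf y}\ell_\eta(\mathbf y,M)\le e^{Cn}\quad\text{for every }\eta\text{ and every matrix }M. \tag{12}
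$$

Fix $\eta$ and $\mathbf y$. Then $\ell_\eta(\mathbf y,M)\Gamma_0(dM)$ is a multiple of a nondegenerate Gaussian measure $\Gamma$. Under $\Gamma$ the rows are independent, and row $i\in I_b$ has inverse covariance
$$
dI+\tfrac14m_ia_i^2\,\varphi_b^\eta(\varphi_b^\eta)^\top, \tag{13}
$$
where $m_i\ge0$ counts the occurrences of $\xi_i$.

*Step 3: every $k$-slice leaves the target uncertain.* Let $A$ be a $k$-slice. It prescribes $M$ on a subspace $U\subset\mathbb R^J$ and $M^\top$ on a subspace $V\subset\mathbb R^d$, both of dimension $k$. Since $J=k+1$, there is a unit vector $\nu\perp U$. By Step 1 there is a block $b$ such that $\vartheta=\langle\nu,\varphi_b^\eta\rangle$ satisfies $|\vartheta|\ge c_1\lambda^k$.

Let $\mathcal W$ be the space of vectors that are orthogonal to $V$ and supported on $\{i\in I_b:m_i\le2m/n\}$. Its dimension $n'$ is at least $n/2-k\ge n/4$. For $z\in\mathcal W$, translation by $z\nu^\top$ preserves $A$, and
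$$
w^\eta(M+z\nu^\top)=w^\eta(M)+\vartheta z.
$$
Under $\Gamma_A$, condition on $M$ modulo these translations. Then $w^\eta(M)$ is Gaussian on a translate of $\mathcal W$. By (13), its inverse covariance has norm at most
$$
\Lambda=\frac d{\vartheta^2}+\frac m{2n}\max_ia_i^2.
$$
The second term is at most $C\lambda m$ in Family I and $Cm$ in Family II. By the respective choices of $\lambda$, both bounds equal $C\lambda^{-2k-\alpha}$. Hence $\Lambda\le Cn\lambda^{-2k}$.

The conditional density is at most $(\Lambda/2\pi)^{n'/2}$. A ball of radius $t$ in dimension $n'$ has volume at most $(2\pi et^2/n')^{n'/2}$. So, for small $\epsilon$ and every $v\in\mathbb R^d$,
$$
\Gamma_A\{M:|v-w^\eta(M)|\le2\epsilon\lambda^k\}\le(C\epsilon)^{n/4}.
$$

*Step 4: conclusion.* Proposition 4.2 now gives, for each $\eta$ and $\mathbf y$,
$$
\Gamma\{\hat w\text{ is defined and }|\hat w-w^\eta(M)|\le2\epsilon\lambda^k\}\le3^{4Jk}(C\epsilon)^{n/8}.
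$$
Multiply by $\int\ell_\eta(\mathbf y,M)\Gamma_0(dM)$, and sum over $\mathbf y$ and $\eta$. By (6) and (12), the probability in the proposition is at most
$$
m^Ce^{Cn}3^{4Jk}(C\epsilon)^{n/8}.
$$
The constants here do not depend on $\epsilon$, and $\log m=o(n)$. A sufficiently small constant $\epsilon$ makes this at most $e^{-3n}$. ∎

*Proof of Theorem 2.5.* Integrate Proposition 5.2 over the types and seeds, and take a union bound over the list. In Family II, add the probability of a missing type. The total is at most $2e^{-2n}\le e^{-n}$. This is an average over $M\sim\mathsf Q$, so the same bound holds for some fixed $M$. Now apply (10) or (11). The description of $f_\rho$ follows from $w=c_0\sum_lu_l$ and $\mu_l\ge4\omega/5$. ∎

## Appendix A

**Lemma A.1.** *The class $\mathcal C_j$ is closed under weak convergence of probability measures.*

*Proof.* Let $P_i\Gamma_{A_i}\to\pi$. Along a subsequence the subspaces $U_i,V_i$ converge. The direction spaces of the $A_i$ are $V_i^\perp\otimes U_i^\perp$, so they have a fixed dimension and converge too.

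Give the matrix space the inner product defined by the inverse covariance of $\Gamma$. Then $\Gamma_{A_i}$ is the law of $N_i+R_ig$. Here $g$ is standard Gaussian, $R_i$ is an isometry onto the direction space, and $N_i$ is the projection of the mean of $\Gamma$ onto $A_i$. We may assume that $R_i$ converges.

The polynomials $g\mapsto P_i(N_i+R_ig)$ are nonnegative and have mean one and bounded degree. They form a relatively compact set, so we may assume that they converge as well. Tightness now forces $N_i$ to be bounded. Passing to a last subsequence exhibits $\pi$ as a member of $\mathcal C_j$. ∎

**Lemma A.2.** *Let $S$ be a random matrix and $\Psi$ a program. There are numbers $\eta_i>0$, smooth functions $\Psi_i$ with $\Psi_i(f,s)-\eta_i\|f\|^2$ convex, and nondegenerate Gaussian vectors $\zeta_i$ independent of $S$, with the following property. On the event that $\Psi(f,Sf)$ has a minimizer with finite value, the minimizers of $\Psi_i(f,Sf)-\langle\zeta_i,f\rangle$ converge in probability to its minimizer of least norm.*

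*Proof.* Fix $S$ in this event and make four successive approximations.

First add $\eta\|f\|^2$. As $\eta\downarrow0$, the minimizers converge to the one of least norm.

Next, for fixed $\eta$, replace $\Psi$ by its Moreau envelopes. These are finite and convex, and increase to $\Psi$. The minimizers stay bounded, because the objectives dominate the first one, which is coercive, and their minimal values are bounded. By monotonicity, every cluster point minimizes the limiting objective, whose minimizer is unique.

Then convolve the envelope with a smooth probability density of shrinking compact support. Finally subtract $\iota\langle g,f\rangle$, with $g$ standard Gaussian and $\iota\downarrow0$. In these two steps strongly convex objectives converge locally uniformly, so their minimizers converge.

Each of the four limits holds in probability on the event. A diagonal choice of the parameters proves the lemma. ∎

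**Lemma A.3.** *A polynomial $P$ of degree at most $p$ in Gaussian variables satisfies $\|P\|_2\le3^p\|P\|_1$.*

*Proof.* Gaussian hypercontractivity states that $\|P\|_4\le3^{p/2}\|P\|_2$ [Janson 1997, Chapter 5]. Combine it with Hölder's inequality $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$. ∎

**Lemma A.4.** *The average of $s\ge1$ independent signs with mean $\theta\in[-1/2,1/2]$ takes a given value $\bar y$ with probability at most $Cs^{-1/2}e^{-s(\bar y-\theta)^2/4}$.*

*Proof.* The probability equals the corresponding probability under mean $\bar y$, multiplied by $e^{-s\,\mathrm{KL}}$. Here $\mathrm{KL}$ is the divergence of a sign with mean $\bar y$ from one with mean $\theta$, and $\mathrm{KL}\ge(\bar y-\theta)^2/2$ by Pinsker's inequality. If $|\bar y|\le3/4$, the first factor is at most $Cs^{-1/2}$ by Stirling's formula. Otherwise $e^{-s(\bar y-\theta)^2/4}\le e^{-s/64}\le Cs^{-1/2}$. ∎

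## Appendix B: The Classical Rates

*Proof of Theorem 2.6.* 1) Both algorithms return $\hat f=g(T_{\mathbf x})S_{\mathbf x}^*\mathbf y$. With $\psi(s)=1-sg(s)$, their filters satisfy
$$
|g(s)|\le\frac C{s+\lambda},\qquad|\psi(s)|\le C\Big(\frac\lambda{s+\lambda}\Big)^p,\qquad s\in[0,1].
$$
For (2) we have $p=k$. For (3) we may take $p=r$, since $0\le\psi(s)\le e^{-s/\lambda}$ and $0\le g(s)\le\min\{2/\lambda,1/s\}$.

Put $\mu=r-1/2$. Take $b=0$ for the RKHS norm and $b=1/2$ for the $L^2$ norm. The error is then $\|T^b(\hat f-f_\rho)\|_K$, and the hypotheses give $p\ge b+\mu$. Write
$$
\hat f-f_\rho=-\psi(T_{\mathbf x})T^\mu v+g(T_{\mathbf x})S_{\mathbf x}^*(\mathbf y-S_{\mathbf x}f_\rho).
$$

Let $H=T_{\mathbf x}+\lambda$, $\Delta=\|T-T_{\mathbf x}\|_{HS}$ and $Z=1+\Delta/\lambda$. Independence gives $\mathbb E\Delta^2\le1/m\le\lambda^2$, so $\mathbb EZ^2\le4$. We use two standard operator inequalities. The Cordes inequality gives
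$$
\|H^{-a}T^a\|\le\|H^{-1}T\|^a\le Z^a\qquad(0\le a\le1).
$$
For $\mu\ge1$, the Lipschitz property of $s^\mu$ on $[0,1]$ gives $\|T^\mu-T_{\mathbf x}^\mu\|_{HS}\le\mu\Delta$. Using the first when $\mu\le1$ and the second otherwise, we get
$$
\|H^b\psi(T_{\mathbf x})T^\mu\|\le C(\lambda^{b+\mu}Z+\Delta).
$$

Given the inputs, the noise term multiplied by $H^b$ has second moment at most $C\lambda^{2b-1}\operatorname{tr}(H^{-1}T_{\mathbf x})/m$. By concavity and (1), this trace has expectation at most $\lambda^{-\alpha}$. Since $\|T^bH^{-b}\|\le Z^b$, the Cauchy–Schwarz inequality yields
$$
\mathbb E\|T^b(\hat f-f_\rho)\|_K\le C\big(\lambda^{b+\mu}+m^{-1/2}+\lambda^{b-(1+\alpha)/2}m^{-1/2}\big)\le C\lambda^{b+\mu}.
$$

2) Let $n=\lfloor\lambda^{-\alpha}\rfloor\le m^{1/3}$, and let the input be uniform on $\{\sqrt{n\lambda}\,e_i:i\le n\}$. Then $T=\lambda I_n$. For $s\in\{\pm1\}^n$, take $f_\rho=c\lambda^{r-1/2}n^{-1/2}s$ and labels $\pm1$. For small $c$ these distributions belong to $\mathcal P(r)$.

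Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Cc^2\lambda^{2r}m/n\le2Cc^2$. For small $c$, Assouad's lemma shows that any estimate of $s$ has at least $n/4$ wrong signs in expectation, for some $s$. Apply this to the signs of $\hat f$ at the $n$ inputs. If a fraction $t$ of them is wrong, the two errors are at least $c\lambda^{r-1/2}\sqrt t$ and $c\lambda^r\sqrt t$. Since $\sqrt t\ge t$, the result follows. ∎
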